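# A Capacity Law for the Order of Robust Linear Regulators with Non-smooth Exogenous Signals and Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states a linear time-varying error-feedback regulator needs to keep the root-mean-square regulation error below $\varepsilon$. The exogenous signal comes from a known bounded explicit generator and may enter the plant through any channel. The error is measured in white noise. The plant belongs to a compact family of stable, observable, single-input single-output systems with a common relative degree and no imaginary zeros. For generators with a regular spectrum, a class that contains almost every randomly modulated pulse train, the least order is $(\sum_i\operatorname{cap}(Z,\Sigma_i)+o(1))\log(1/\varepsilon)$. Here $Z$ is the set of possible plant zeros, the $\Sigma_i$ are the spectra of the entries of the generator, and $\operatorname{cap}$ is condenser capacity. For a scalar periodic non-smooth signal and $Z$ of positive capacity, the least order is $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. The lower bounds restrict neither the gains nor the structure of the linear regulator. The regulators attaining them need no minimum-phase property, no sign information and no finite parametrisation of the error-zeroing input.

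## I. Introduction

The internal model principle [1], [2] tells the designer how large a robust regulator has to be. When the plant and the exosystem are linear time-invariant (LTI), the exosystem fixes the order of the internal model, and that order serves all plants in the uncertainty set. For other classes of signals the waveform of the error-zeroing input changes with the plant. Robust designs for periodic systems [3] and for systems with periodic jumps [4] therefore assume that these inputs span a finite-dimensional space.

Niu, Astolfi and Scarciotti [5] brought non-periodic non-smooth signals, such as those produced by pulse width modulation (PWM), into the theory by means of the explicit generator
$$\omega(t)=\Lambda(t)\omega_0. \tag{1}$$
The associated regulator equations are studied further in [6]. For minimum-phase plants, [5] gives two robust internal models, one by augmentation and one by an integral-based immersion, and compares their dimensions. Both need a finite-dimensionality hypothesis and a rank condition. Zha and Zhang [7] showed, for smooth time-varying systems, that such a hypothesis is necessary for an exact finite-dimensional linear internal model, and that uncertain zero dynamics can destroy it. One can then turn to infinite-dimensional regulators [9], to nonlinear adaptive regulators [8], or to approximate regulation [7], [9]–[11].

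This leaves open the quantitative content of the internal model principle for (1): how many states does robustness cost, and which features of the plant and the signal set the price? To our knowledge, the works above do not determine the least order needed for a given accuracy.

*Contributions.* We answer this question for the class of linear regulators used in [5], for bounded generators and a mean-square criterion with measurement noise. Under the assumptions of Section II, the least order is
$$\Big(\sum_{i=1}^p\operatorname{cap}(Z,\Sigma_i)+o(1)\Big)\log\frac1\varepsilon$$
for every regular generator (Section III). The constant depends on the uncertain plant only through the set $Z$ swept by its zeros. It does not depend on the poles, on the number of uncertain parameters, or on the noise level. We also find the exact asymptotics for scalar periodic non-smooth signals, which are cheaper by a factor of order $\log\log(1/\varepsilon)$.

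For the upper bounds, we replace the iterated integrals of [5] with optimally placed rational filters. We realise the resulting model, with no additional state, by a dithered linear regulator (Section IV). The lower bounds, and an extension to unstable plants with a common static stabiliser, are in Section V. The constant is evaluated for the circuit of [5] in Section VI.

Several tools are borrowed. The relation between condenser capacity, rational approximation and widths is classical [12]–[14]. The extremal points in Lemma 4 are of the type introduced by Bagby [15], and the approximation of the Cauchy kernel in Lemma 1 is familiar from numerical linear algebra, see [16]. Measuring the complexity of a system by an $\varepsilon$-dimension goes back to Zames [17]. Our regulator combines leaky filtered-x adaptation [18], the use of time reversal to apply the adjoint of an unknown plant [19], and the use of time-varying gains to enlarge robustness margins [20].

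**Notation.** The imaginary unit is $\iota$, and $^*$ on a matrix denotes the conjugate transpose. We write
$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt,\qquad \|f\|_{\rm rms}=\langle|f|^2\rangle^{1/2}.$$
The upper and lower densities of a set of times are the upper and lower limits of the averages of its indicator. If $F(\iota\theta)$ is the Fourier transform of a finite measure, $F[w]$ is the convolution of that measure with the bounded signal $w$. This covers smooth compactly supported $F$, and proper rational $F$ without imaginary poles. Poles in the right half-plane give a bounded non-causal filter. We have $F[G[w]]=(FG)[w]$ and, by Plancherel's theorem,
$$\|F[w]\|_{\rm rms}\le\sup_{\iota\mathbb R}|F|\;\|w\|_{\rm rms}. \tag{2}$$
The letter $c$ denotes positive constants that may change from line to line. They depend only on the plant family, on $\Lambda$, and on objects declared fixed.

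## II. Preliminaries

### A. Plants and Generators

Consider the single-input single-output plant
$$\dot x=A(\mu)x+B(\mu)u+P\omega,\qquad e=C(\mu)x+Q\omega, \tag{3}$$
with $x\in\mathbb R^n$ and $\omega\in\mathbb R^\nu$ given by (1). The matrices $A,B,C$ depend continuously on $\mu$, which ranges over a compact set $\mathcal K$. The matrices $P,Q$ and the vector $\omega_0$ are unknown and arbitrary, each of norm at most one. We write $\hat\mu=(\mu,P,Q,\omega_0)$ and
$$G_\mu(s)=C(sI-A)^{-1}B=\frac{N_\mu(s)}{\det(sI-A)}.$$

**Assumption 1.** For every $\mu\in\mathcal K$, the matrix $A$ is Hurwitz, the pair $(C,A)$ is observable, and $N_\mu$ has no imaginary root. The relative degree $r<n$ does not depend on $\mu$.

The set of possible zeros,
$$Z=\{z\in\mathbb C: N_\mu(z)=0\text{ for some }\mu\in\mathcal K\},$$
is then compact and disjoint from $\iota\mathbb R$. It may meet both half-planes.

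Let $\lambda=\operatorname{col}(\lambda_1,\dots,\lambda_p)$ consist of entries of $\Lambda$ that form a basis for the span of all its entries. We set $\Lambda(t)=0$ for $t<0$.

**Assumption 2.** The function $\Lambda$ is known, bounded and piecewise continuous, and $\|\lambda(\cdot+\tau)-\lambda\|_{\rm rms}\to0$ as $\tau\to0$.

The last condition allows jumps that occur at a bounded average rate. Invertibility of $\Lambda$ is not required.

### B. Spectra

Define
$$R_{t,L}(\tau)=\frac1L\int_t^{t+L}\lambda(s+\tau)\lambda(s)^\top ds.$$
The generator has *spectral measure* $\rho$ if, for every $\tau$,
$$\lim_{L\to\infty}R_{0,L}(\tau)=R(\tau)=\int e^{\iota\theta\tau}d\rho(\theta),$$
where $\rho$ is a finite positive semidefinite matrix measure on $\mathbb R$. In that case, for a row vector $F$ of filters,
$$\|F[\lambda]\|_{\rm rms}^2=\int F(\iota\theta)\,d\rho(\theta)\,F(\iota\theta)^*. \tag{4}$$
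We put $S_i=\operatorname{supp}\rho_{ii}$ and call $\Sigma_i=\iota S_i$ the spectrum of $\lambda_i$.

**Definition 1 (Regular Generator).** A generator with spectral measure $\rho$ is *regular* if the following hold.

i) There is $\beta>0$ such that, for all $\tau$ and all $L\ge1$,
$$\big\langle\|R_{\cdot,L}(\tau)-R(\tau)\|\big\rangle\le cL^{-\beta}. \tag{5}$$

ii) Each $S_i$ has countable boundary.

iii) There are non-negative measures $\rho_i$ with $\rho\succeq\operatorname{diag}(\rho_1,\dots,\rho_p)$ such that, on every non-degenerate compact interval $J\subset\operatorname{int}S_i$,
$$\max_J|\mathsf p|^2\le e^{o(k)}\int_J|\mathsf p|^2d\rho_i \tag{6}$$
uniformly over polynomials $\mathsf p$ of degree at most $k$.

Inequality (6) is the Bernstein–Markov property [21, Chs. 3–4]. It holds if $\rho_i$ has a density that is positive almost everywhere on $J$. It also holds if $\rho_i(J')\ge|J'|^c/c$ for all short intervals $J'\subset J$. These two criteria follow from the inequalities of Remez and Markov, respectively.

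**Proposition 1.** The following generators satisfy Assumption 2 and are regular, with $\Sigma_i=\iota\mathbb R$.

a) Almost every PWM generator $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, where $\lambda_i=2$ on $[j,j+\vartheta_{ij})$ and $\lambda_i=1$ on $[j+\vartheta_{ij},j+1)$. The duty cycles $\vartheta_{ij}\in[0,1]$ are independent, identically distributed and non-constant.

b) The scalar generator $\Lambda(t)=\sqcap(t)\sqcap(\sqrt2\,t)$, where $\sqcap(t)=\operatorname{sign}\sin t$.

The proof is in Appendix A.

### C. Condenser Capacity

For disjoint compact subsets $E,F$ of the Riemann sphere, define
$$\frac1{\operatorname{cap}(E,F)}=\inf\iint\log\frac1{[s,z]}\,d\mathfrak m(s)\,d\mathfrak m(z).$$
Here $[s,z]$ is the chordal distance, and $\mathfrak m$ ranges over differences of a probability measure on $E$ and one on $F$. The capacity is zero if no such $\mathfrak m$ has finite energy. Unbounded closed sets are understood to contain $\infty$.

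We use three standard facts [13].

**(C1)** The capacities of shrinking closed neighbourhoods of $E$ and $F$ converge to $\operatorname{cap}(E,F)$.

**(C2)** If compact sets $F_j\subset F$ increase and $F\setminus\bigcup_jF_j$ is countable, then $\operatorname{cap}(E,F_j)\to\operatorname{cap}(E,F)$.

**(C3)** (Gonchar [12]; see also [13, Ch. VIII].) If $\operatorname{cap}(E,F)>0$, then
$$\mathcal Z_k(E,F):=\inf_W\frac{\max_E|W|}{\min_F|W|}=\exp\Big(-\frac{(1+o(1))k}{\operatorname{cap}(E,F)}\Big), \tag{7}$$
where $W$ ranges over rational functions of degree at most $k$.

Fact (C1) follows from weak compactness and lower semicontinuity of the energy. Fact (C2) follows by restricting measures of finite energy, which have no atoms.

## III. Least-Order Problem

### A. Problem Formulation

The regulator measures $y=e+v$, where $v$ is noise. As in [5], it has the form
$$\dot\xi=\mathcal G_\xi(t)\xi+\mathcal G_e(t)y,\qquad u=K_\xi(t)\xi+K_e(t)y, \tag{8}$$
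with bounded piecewise continuous coefficients. These may be computed from $\Lambda$ and from the plant family. The *order* of the regulator is $\dim\xi$. The regulator is *admissible* if the unforced closed loop is exponentially stable for every $\mu\in\mathcal K$.

From the zero initial state,
$$e(t)=e_\omega(t)+\int_0^t\mathcal T_\mu(t,s)v(s)\,ds,$$
where $e_\omega$ is the noise-free error and $\mathcal T_\mu$ is a closed-loop impulse response. For white noise of intensity $\sigma^2$, the worst-case value of $\langle\mathbb E\,e^2\rangle$ is
$$\mathcal J_\sigma^2=\sup_{\hat\mu}\Big\langle e_\omega(t)^2+\sigma^2\int_0^t\mathcal T_\mu(t,s)^2ds\Big\rangle. \tag{9}$$

**Problem 1 (Least-Order Robust Regulation).** Find the least order $q(\varepsilon,\sigma)$ of an admissible regulator with $\mathcal J_\sigma\le\varepsilon$.

Some price on gain is needed for the question to be meaningful. Without noise, a large static gain makes the error arbitrarily small on minimum-phase plants of relative degree one and known sign. The noise sets this price without any prescribed bound on the coefficients of (8).

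### B. Solution of the Least-Order Problem

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and fix $\alpha\in(0,1)$. The following statements hold as $\varepsilon\to0$, uniformly in $\sigma\ge\varepsilon^\alpha$, and in particular for every fixed $\sigma>0$.

a) For every generator,
$$q(\varepsilon,\sigma)\le\big(p\operatorname{cap}(Z,\iota\mathbb R)+o(1)\big)\log\frac1\varepsilon.$$

b) If the generator is regular, then
$$q(\varepsilon,\sigma)=\Big(\sum_{i=1}^p\operatorname{cap}(Z,\Sigma_i)+o(1)\Big)\log\frac1\varepsilon. \tag{10}$$

c) Suppose $p=1$, $\lambda$ is periodic and piecewise $\mathcal C^\infty$, and $\lambda$ or one of its derivatives has a jump in each period. If $Z$ has positive logarithmic capacity, for instance if it contains an arc, then
$$q(\varepsilon,\sigma)=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

In c), there are finitely many pieces per period, each smooth up to its endpoints. By b) and Proposition 1, the bound in a) is attained by almost every PWM generator.

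**Remark 1.** Time-varying coefficients are essential. Let $\Lambda$ be scalar, and let the absolutely continuous part of $\rho$ have a density $\rho'$ that does not vanish almost everywhere. Take $P=0$ and $Q=\omega_0=1$. An admissible LTI regulator with noise-to-error transfer function $T$ has
$$\mathcal J_\sigma^2\ge\int\Big(|1+T|^2\rho'+\frac{\sigma^2}{2\pi}|T|^2\Big)d\theta\ge\int\frac{\sigma^2\rho'}{2\pi\rho'+\sigma^2}\,d\theta>0,$$
whatever its order.

## IV. Construction of the Regulator

Let $d$ denote the error of (3) for $u=0$ and zero initial state. Then $d=\sum_iH_i[\lambda_i]$, where each $H_i$ is proper, has denominator $\det(sI-A)$, and depends continuously on $\hat\mu$. We first find a small set of signals whose linear combinations nearly cancel every $d$. We then build a regulator that selects the right combination.

### A. Rational Internal Model

In this subsection $\Sigma_i$ may be taken to be $\iota\mathbb R$, in which case no spectral measure is needed. Fix a compact neighbourhood $Z'$ of $Z$ that is disjoint from $\iota\mathbb R$.

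**Lemma 1.** Suppose Assumptions 1 and 2 hold. For each $i$, let $W_i=\mathsf a_i/\mathsf b_i$, where $\mathsf a_i,\mathsf b_i$ are real polynomials with $\deg\mathsf b_i\le\deg\mathsf a_i=k_i$. Suppose $\mathsf a_i$ has no imaginary root, $\mathsf b_i$ has no root in $Z'$, and, for some $\zeta>0$,
$$|W_i(z)/W_i(s)|\le\zeta\qquad(z\in Z',\ s\in\Sigma_i).$$
Let $\phi$ be the column of the $m=\sum_i(k_i+r+1)$ signals
$$\frac{s^j}{\mathsf a_i(s)(1+\tau_0s)^{r+1}}[\lambda_i],\qquad 0\le j\le k_i+r. \tag{11}$$
If $\tau_0>0$ is small enough, there are uniformly bounded vectors $\xi^\star(\hat\mu)\in\mathbb R^m$ such that
$$\|G_\mu[\phi]^\top\xi^\star+d\|_{\rm rms}\le c\zeta,$$
where $c$ does not depend on the $W_i$.

*Proof.* The denominator of the plant cancels in $H_i/G_\mu$. Hence $H_i/G_\mu=\pi_i+Y_i$, where $\pi_i$ is a polynomial of degree at most $r$ and $Y_i$ is strictly proper with poles in $Z$.

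Fix a cycle $\Gamma$ in $\operatorname{int}Z'\setminus Z$ with winding number one on $Z$ and zero outside $\operatorname{int}Z'$. The $Y_i$ are uniformly bounded on $\Gamma$. For imaginary $s$,
$$Y_i(s)=\frac1{2\pi\iota}\oint_\Gamma\frac{Y_i(z)}{s-z}\,dz.$$
Define
$$\tilde Y_i(s)=\frac1{2\pi\iota}\oint_\Gamma\frac{Y_i(z)}{s-z}\Big(1-\frac{W_i(z)}{W_i(s)}\Big)dz. \tag{12}$$
Then $|Y_i-\tilde Y_i|\le c\zeta$ on $\Sigma_i$. The polynomial $\mathsf a_i(s)\mathsf b_i(z)-\mathsf a_i(z)\mathsf b_i(s)$ is divisible by $s-z$. Thus $\mathsf a_i\tilde Y_i$ is a polynomial of degree less than $k_i$. Its coefficients are bounded uniformly in $\hat\mu$, and they are real because the residues occur in conjugate pairs.

Put $\chi=(1+\tau_0s)^{-r-1}$. We can choose $\xi^\star$ so that
$$\phi^\top\xi^\star=-\sum_i\big(\chi(\pi_i+\tilde Y_i)\big)[\lambda_i].$$
This gives
$$G_\mu[\phi]^\top\xi^\star+d=\sum_i\big((1-\chi)H_i+\chi G_\mu(Y_i-\tilde Y_i)\big)[\lambda_i].$$
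By (2) or (4), the second group of terms has rms norm at most $c\zeta$. The first has rms norm at most $c\|(1-\chi)[\lambda]\|_{\rm rms}$. This tends to zero with $\tau_0$ by Assumption 2, because the kernel of $\chi$ is a probability density concentrating at the origin. ∎

The filters in (11) are strictly proper, so $\phi$ is bounded and Lipschitz on $\mathbb R$.

### B. Realisation and Robust Stabilisation

Let $\phi:\mathbb R\to\mathbb R^m$ be any fixed bounded Lipschitz function, and put $\psi=G_\mu[\phi]$. With $u=\phi^\top\xi$, gradient descent on the squared error would move $\xi$ along $-\psi e$. The signal $\psi$ is unknown. We recover the product $\psi e$ on average by feeding a weak, sign-modulated copy of $y$ back into the plant and correlating the response with a time-reversed copy of $\phi$.

Let $t_j=j\Delta$. Let $\varsigma(t)=\varsigma_j\in\{-1,1\}$ on $[t_j,t_{j+1})$ for $j\ge0$, and $\varsigma(t)=0$ for $t<0$. The regulator is
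$$u=\phi(t)^\top\xi+a\varsigma(t)y,\qquad\dot\xi=-\delta\kappa\xi-\frac\delta a\,h(t)y, \tag{13}$$
where
$$h(t)=\sum_{j\ge0}\varsigma_j\,\phi(2t_j-t)\,\mathbf 1_{[t_j,t_j+\ell)}(t). \tag{14}$$
It has the form (8) and order $m$. The numbers $\kappa,\ell,\Delta,a,\delta>0$ and the signs are design parameters.

Write $w=(\psi^\top,d)$, a row vector, and $\mathcal Bw=G_\mu[\varsigma w]$.

**Lemma 2.** For every $\varepsilon_1>0$ there are $\ell$ and $\Delta$ with the following property. For every $a>0$ there are $T_b>0$ and a sequence of signs such that
$$\Big\|\frac1{T_b}\int_{lT_b}^{(l+1)T_b}\big(a^{-1}hw+h\,\mathcal Bw-\psi w\big)dt\Big\|\le\varepsilon_1 \tag{15}$$
for all integers $l\ge0$ and all $\hat\mu$.

The proof is in Appendix B.

**Theorem 2.** Suppose $A(\mu)$ is Hurwitz on $\mathcal K$ and $\Lambda$ is bounded and piecewise continuous. For all $M,\varepsilon_0>0$, the parameters of (13) can be chosen so that it is admissible and, for every $\hat\mu$,
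$$\|e_\omega\|_{\rm rms}\le\min_{|\xi^\star|\le M}\|\psi^\top\xi^\star+d\|_{\rm rms}+\varepsilon_0,\qquad\sup_t\int_0^t\mathcal T_\mu(t,s)^2ds\le\varepsilon_0^2.$$

*Proof.* We choose, in this order, $\kappa$, then $\varepsilon_1\le\kappa/10$, then $(\ell,\Delta)$, then $a$, then $T_b$ and the signs, and finally $\delta$. Constants $c$ are independent of all these choices. Constants $c'$ may depend on all of them except $\delta$.

*Step 1: the fast loop.* Let $X_\mu$ solve $A^\top X_\mu+X_\mu A=-I$. For small $a$, the form $x^\top X_\mu x$ is a strict Lyapunov function for $A_a(t)=A+a\varsigma(t)BC$, uniformly in $\mu$ and in the signs. Let $\Pi$ and $x_\omega$ be the bounded solutions on $\mathbb R$ of
$$\dot\Pi=A_a\Pi+B\phi^\top,\qquad\dot x_\omega=A_ax_\omega+(P+a\varsigma BQ)\omega.$$
The row vector $w_a=(C\Pi,\;Cx_\omega+Q\omega)$ satisfies $w_a=w+a\mathcal Bw_a$. Hence
$$|w_a-w|\le ca,\qquad|w_a-w-a\mathcal Bw|\le ca^2.$$

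Since $|h|\le c(1+\ell/\Delta)$, Lemma 2 shows that, for small $a$, the block means of $a^{-1}hw_a-\psi w$ have norm at most $2\varepsilon_1$. Therefore
$$a^{-1}hw_a=\psi w+E+\dot U,\qquad\|E\|\le2\varepsilon_1,\quad\|U\|\le c',$$
where $E$ is the block mean and $U$ vanishes at the ends of each block.

Put $\tilde x=x-\Pi\xi-x_\omega$ and $\hat\xi=\operatorname{col}(\xi,\chi_0)$, where $\chi_0=0$ if $\omega_0=0$ and $\chi_0=1$ otherwise. For $v=0$ the closed loop is
$$e=w_a\hat\xi+C\tilde x,\qquad\dot{\tilde x}=A_a\tilde x-\Pi\dot\xi,\qquad\dot\xi=-\delta(\kappa\xi+a^{-1}he). \tag{16}$$

*Step 2: the ideal gradient flow.* Let
$$\dot\xi^\circ=-\delta(\kappa\xi^\circ+\psi e^\circ),\qquad e^\circ=\psi^\top\xi^\circ+d,\qquad\xi^\circ(0)=0.$$
Then $|\xi^\circ|+\chi_0\le\chi_0c_\kappa$, where $c_\kappa=1+c/\kappa$. For $|\xi^\star|\le M$ and $e^\star=\psi^\top\xi^\star+d$,
$$\frac1{2\delta}\frac d{dt}|\xi^\circ-\xi^\star|^2=-\kappa\,\xi^{\circ\top}(\xi^\circ-\xi^\star)-e^\circ(e^\circ-e^\star)\le\frac{\kappa M^2}4+\frac{(e^\star)^2-(e^\circ)^2}2.$$
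Averaging in time gives
$$\|e^\circ\|^2_{\rm rms}\le\|e^\star\|^2_{\rm rms}+\kappa M^2/2. \tag{17}$$

*Step 3: comparison.* Put $\tilde\xi=\xi-\xi^\circ+\delta U\hat\xi$. For small $\delta$ we have $|\hat\xi|\le2(|\tilde\xi|+\chi_0c_\kappa)$. On differentiating $\tilde\xi$, the terms containing $\dot U$ cancel, leaving
$$\big|\dot{\tilde\xi}+\delta(\kappa I+\psi\psi^\top)\tilde\xi+\delta E\hat\xi\big|\le c'\big(\delta|\tilde x|+\delta^2|\hat\xi|\big).$$
Let $V_1=|\tilde\xi|$ and $V_2=(\tilde x^\top X_\mu\tilde x)^{1/2}$. For small $\delta$, and some $\gamma_0>0$ depending only on the plant family,
$$\begin{aligned}\dot V_1&\le-\tfrac12\delta\kappa V_1+c'\delta V_2+5\delta\varepsilon_1c_\kappa\chi_0,\\ \dot V_2&\le-\gamma_0V_2+c'\delta(V_1+\chi_0)\end{aligned} \tag{18}$$
almost everywhere. With the same $c'$, set $V=V_1+2c'\delta V_2/\gamma_0$. After reducing $\delta$ once more,
$$\dot V\le-\tfrac14\delta\kappa V+6\delta\varepsilon_1c_\kappa\chi_0. \tag{19}$$

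For $\omega_0=0$, the map $(x,\xi)\mapsto(\tilde x,\tilde\xi)$ is linear and bounded with bounded inverse. Thus (19) proves admissibility. For general $\omega_0$, (18) and (19) give
$$\limsup_{t\to\infty}V_1\le24\varepsilon_1c_\kappa/\kappa,\qquad\limsup_{t\to\infty}V_2\le c'\delta.$$
By (16),
$$\limsup_{t\to\infty}|e-e^\circ|\le c\,c_\kappa(\varepsilon_1/\kappa+a)+c'\delta.$$
Together with (17), this gives the first estimate of the theorem.

*Step 4: noise.* A unit impulse in $v$ at time $s$ produces the state $x=a\varsigma(s)B$, $\xi=-\delta h(s)/a$. At that time $V_2\le ca+c'\delta$ and $V\le c'\delta$. Applying (18) and (19) with $\chi_0=0$,
$$|\mathcal T_\mu(t,s)|\le ca\,e^{-\gamma_0(t-s)}+c'\delta\,e^{-\delta\kappa(t-s)/4}.$$
The integral of the square is at most $ca^2+c'\delta$, which gives the second estimate. ∎

### C. Upper Bounds in Theorem 1

By Lemma 1 and Theorem 2, it is enough to find functions $W_i$ with $\zeta=o(\varepsilon)$. Taking $\varepsilon_0$ small then gives $\mathcal J_\sigma\le\varepsilon$ with order $\sum_ik_i+p(r+1)$, for any $\sigma$.

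For a) and b), fix $\gamma_i>\operatorname{cap}(Z,\Sigma_i)$, with $\Sigma_i=\iota\mathbb R$ in case a). By (C1) and (C2), there are closed neighbourhoods $Z'$ of $Z$ and $\Sigma_i'$ of $\Sigma_i\cup\{\infty\}$, symmetric about the real axis, with $0<\operatorname{cap}(Z',\Sigma_i')<\gamma_i$.

By (7), some rational function $W$ of degree at most $\frac12\gamma_i\log(1/\varepsilon)$ satisfies
$$\max_{Z'}|W|\big/\min_{\Sigma_i'}|W|=o(\sqrt\varepsilon).$$
It does not vanish at $\infty$, so its numerator has degree at least that of its denominator. Its imaginary zeros lie outside $\Sigma_i'$ and can be moved off the axis with arbitrarily small effect on the ratio. The real function $W_i(s)=W(s)\overline{W(\bar s)}$ then has $k_i\le\gamma_i\log(1/\varepsilon)$ and $\zeta=o(\varepsilon)$. Letting $\gamma_i$ decrease to $\operatorname{cap}(Z,\Sigma_i)$ gives both bounds.

For c), let $T_0$ be the period and $\theta_0=2\pi/T_0$. For $k=2l+1$, take
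$$\mathsf a(s)=(s+1)^k,\qquad\mathsf b(s)=\prod_{|j|\le l}(s-\iota j\theta_0).$$
On $\iota\theta_0\mathbb Z$ we have $|\mathsf b(s)|\le|s|^k\le|\mathsf a(s)|$. On $Z'$ we have $|z-\iota j\theta_0|\ge(1+|j|)/c$, so $|\mathsf a/\mathsf b|\le(c/k)^k$. Hence $\zeta=o(\varepsilon)$ for a suitable $k=(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. ∎

**Remark 2.** If every $\Sigma_i$ is finite, we can let $\mathsf b_i$ vanish on $\Sigma_i$. The order then stays bounded as $\varepsilon\to0$, as in the classical theory.

## V. Necessity of the Internal Model

We now consider an arbitrary admissible regulator. A small response to noise prevents it from reacting appreciably to its input within a window of length $L\ll\sigma^2/\varepsilon^2$. On such a window it must produce the error-zeroing input essentially from its stored state.

### A. Signals Generated on a Window

Fix $\mu_0\in\mathcal K$ and put $G_0=G_{\mu_0}$. Write $I_t=[t,t+L]$ and
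$$f_{z,i}=\frac{G_0(s)}{s-z}[\lambda_i],\qquad z\in Z.$$

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Let an admissible regulator of order $q$ have $\mathcal J_\sigma\le\varepsilon$, and let $16L\varepsilon^2\le\sigma^2$. Let $f_1,\dots,f_k$ be signals of the form $f_{z,i}$, with $k>q+n$. Suppose that, for all $t$ in a set of lower density at least $1/2$,
$$\frac1L\int_{I_t}\Big|\sum_jb_jf_j\Big|^2\ge\varrho^2\quad\text{for all unit vectors }b\in\mathbb C^k. \tag{20}$$
Then $\varrho\le c\sqrt k\,\varepsilon$, where $c$ does not depend on the regulator or on $L$.

*Proof.* Consider one of the signals $f=f_{z,i}$, and choose $\mu$ with $N_\mu(z)=0$. By observability there is $P_z\in\mathbb C^n$ such that
$$C(sI-A)^{-1}P_z=G_\mu(s)/(s-z),$$
and $|P_z|\le c$ by compactness. Since $\lambda_i$ is an entry of $\Lambda$, the real and imaginary parts of $P_z\lambda_i$ have the form $P\omega$, up to a bounded factor.

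By linearity, the noise-free closed loop with forcing $P_z\lambda_i$ and $Q=0$ has a bounded complex trajectory with $\|e\|_{\rm rms}\le c\varepsilon$ and
$$e=G_\mu[u]+\frac{G_\mu(s)}{s-z}[\lambda_i].$$
By Assumption 1, the ratio $G_0/G_\mu$ is proper and uniformly bounded on $\iota\mathbb R$. Applying it to this identity shows that $e_0:=G_0[u]$ satisfies
$$\|e_0+f\|_{\rm rms}\le c\varepsilon. \tag{21}$$

Now drive the plant $\mu_0$ with the same input $u$ and with $\omega=0$. Its output is $e_0$. Together with the same regulator trajectory, this is a trajectory of the closed loop for $\mu_0$ under the measurement perturbation $v=e-e_0$. Hence, on $I_t$,
$$e_0=\varphi+\mathsf T_t(e-e_0).$$
Here $\mathsf T_t$ is the Volterra operator on $L^2(I_t)$ with kernel $\mathcal T_{\mu_0}$, and $\varphi$ belongs to the space $\mathcal V_t$ of free responses of that loop. This space has complex dimension at most $q+n$ and does not depend on $f$.

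Bounding the operator norm by the Hilbert–Schmidt norm and using (9),
$$\big\langle\|\mathsf T_t\|^2\big\rangle\le L\varepsilon^2/\sigma^2\le1/16.$$
Thus $\|\mathsf T_t\|\le1/2$ outside a set of upper density at most $1/4$. For such $t$,
$$e_0=(I+\mathsf T_t)^{-1}\varphi+(I+\mathsf T_t)^{-1}\mathsf T_te.$$
With $\mathcal V_t'=(I+\mathsf T_t)^{-1}\mathcal V_t$, it follows that
$$\operatorname{dist}(f,\mathcal V_t')\le\|e\|_{L^2(I_t)}+\|e_0+f\|_{L^2(I_t)}. \tag{22}$$

Both (20) and (22) hold on a set of lower density at least $1/4$. For $t$ in this set, since $k>\dim\mathcal V_t'$, there is a unit vector $b$ with $\sum_jb_jf_j\perp\mathcal V_t'$. Hence
$$L\varrho^2\le\sum_j\operatorname{dist}(f_j,\mathcal V_t')^2.$$
Averaging over $t$ and using (21) and (22) gives $L\varrho^2/4\le ckL\varepsilon^2$. ∎

It remains to select zeros for which (20) holds with $\varrho$ as large as possible.

### B. Regular Generators

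**Lemma 4.** Let $E,F\subset\mathbb C$ be fixed disjoint infinite compact sets. For every $k\ge1$ there are $z_1,\dots,z_k\in E$ such that
$$\max_{s\in F}\Big|\sum_{j=1}^k\frac{b_j}{s-z_j}\Big|\ge\frac{\mathcal Z_{k-1}(E,F)}{c\,k^{3/2}}\,|b|\qquad\text{for all }b\in\mathbb C^k.$$

*Proof.* Let $D_k>0$ be the maximum of $|\det[(s_l-z_j)^{-1}]_{l,j\le k}|$ over $s_l\in F$ and $z_j\in E$, and let $D_0=1$. Take a maximising configuration of size $k-1$ and put $W(s)=\prod_{j<k}(s-z_j)/(s-s_j)$. By Cauchy's determinant formula, adjoining a pair $(s,z)$ multiplies the modulus of the determinant by
$$\frac{|W(z)|}{|s-z|\,|W(s)|}.$$
Hence $D_k\ge D_{k-1}\mathcal Z_{k-1}(E,F)/c$.

By Cramer's rule, every entry of the inverse of a maximising matrix of size $k$ has modulus at most $D_{k-1}/D_k$. That inverse therefore has norm at most $ck/\mathcal Z_{k-1}(E,F)$. Evaluating the sum at $s_1,\dots,s_k$ proves the claim. ∎

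*Proof of the lower bound in Theorem 1 b).* We may assume that the sum of capacities in (10) is positive. Fix $\delta\in(0,1)$.

*Step 1: choice of zeros.* Let $\mathcal O=\mathbb R\setminus\bigcup_i\partial S_i$. This set is open and has countable complement. Each interval in $\mathcal O$ either lies in $\operatorname{int}S_i$ or misses $S_i$. By (C2), there is a finite union $S\subset\mathcal O$ of non-degenerate compact intervals such that the sets $F_i=\iota(S\cap S_i)$ satisfy
$$\gamma_i:=\operatorname{cap}(Z,F_i)\ge(1-\delta)\operatorname{cap}(Z,\Sigma_i).$$
Put
$$k_i=\lfloor(1-\delta)\gamma_i\log(1/\varepsilon)\rfloor,\qquad k=\sum_ik_i,\qquad L=\varepsilon^{-(1-\alpha)}.$$
Then $16L\varepsilon^2\le\varepsilon^{2\alpha}\le\sigma^2$ for small $\varepsilon$.

Whenever $k_i>0$, take the points $z_{ij}$, $j\le k_i$, given by Lemma 4 for $(Z,F_i)$. For a unit vector $b=(b_{ij})\in\mathbb C^k$, define
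$$f_b=\sum_{i,j}b_{ij}f_{z_{ij},i},\qquad\Phi_i(s)=\sum_j\frac{b_{ij}}{s-z_{ij}}=\frac{\mathsf p_i(s)}{\mathsf q_i(s)},$$
where $\mathsf q_i=\prod_j(s-z_{ij})$. By Lemma 4 and (7), uniformly in $b$,
$$M_b:=\max_i\max_{F_i}|\Phi_i|\ge\varepsilon^{1-\delta+o(1)}. \tag{23}$$

*Step 2: localisation in frequency.* Fix $\eta>0$ with $2\eta<\delta$ and $9\eta<\beta(1-\alpha)$. In this step functions of $s$ are evaluated at $s=\iota\theta$.

Divide $S$ into finitely many non-degenerate intervals $J$, each contained in the interior of a compact interval $J^+\subset\mathcal O$. Since $k\le c\log(1/\varepsilon)$, these intervals can be chosen independently of $\varepsilon$ so that
$$\max_{J^+}|\mathsf q_i|\le\varepsilon^{-\eta}\min_{J^+}|\mathsf q_i|,\qquad\max_{J^+}|\mathsf p|\le\varepsilon^{-\eta}\max_J|\mathsf p| \tag{24}$$
for all polynomials $\mathsf p$ of degree at most $k$. The first inequality holds when $J^+$ is short, because $|\mathsf q_i'/\mathsf q_i|\le ck$ on the axis. The second holds when $|J^+|/|J|$ is close to one, by Bernstein's bound on the growth of a polynomial outside an interval. Fix smooth real functions $\chi_J$ supported in $J^+$ and equal to one on $J$.

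Given $b$, choose an interval $J$ and an index $i_0$ at which the maximum in (23) is attained. Call $i$ *active* if $J\subset S_i$. Let $\Phi$ be the row vector with entries $\chi_J\Phi_i$ for active $i$, and zero otherwise.

For active $i$, (24) gives
$$\max_{J^+}|\mathsf p_i|\le\varepsilon^{-2\eta}M_b\min_{J^+}|\mathsf q_i|.$$
By Markov's inequality, $\Phi$ and its first two derivatives are bounded by $ck^4\varepsilon^{-2\eta}M_b$. For small $\varepsilon$, its convolution kernel $\mathsf h$ therefore satisfies
$$|\mathsf h(\tau)|\le\frac{\varepsilon^{-3\eta}M_b}{1+\tau^2}. \tag{25}$$
On the other hand, Definition 1 iii) and (24) give
$$\int\Phi\,d\rho\,\Phi^*\ge\int_J|\Phi_{i_0}|^2d\rho_{i_0}\ge e^{-o(k)}\varepsilon^{2\eta}M_b^2\ge\varepsilon^{3\eta}M_b^2. \tag{26}$$

*Step 3: localisation in time.* Let $I_t'$ be the middle third of $I_t$. Expanding the square and using (25),
$$\Big|\frac3L\int_{I_t'}|\Phi[\lambda]|^2-\int\Phi\,d\rho\,\Phi^*\Big|\le\varepsilon^{-6\eta}M_b^2\,\mathcal D(t),$$
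where
$$\mathcal D(t)=\iint\frac{\|R_{t+L/3-\tau',\,L/3}(\tau'-\tau)-R(\tau'-\tau)\|}{(1+\tau^2)(1+\tau'^2)}\,d\tau\,d\tau'.$$
The function $\mathcal D$ does not depend on $b$. The numerator is bounded, so (5) and the reverse Fatou lemma give $\langle\mathcal D\rangle\le cL^{-\beta}$. Thus $\mathcal D(t)\le2cL^{-\beta}$ on a set of lower density at least $1/2$. On that set, by (26) and the choice of $\eta$,
$$\|\Phi[\lambda]\|^2_{L^2(I_t')}\ge\tfrac16L\,\varepsilon^{3\eta}M_b^2 \tag{27}$$
for all $b$, provided $\varepsilon$ is small.

*Step 4: removal of the cut-off.* We have
$$\frac{\chi_J}{G_0}[f_b]=\Phi[\lambda]+\sum_{i\text{ inactive}}\sum_jb_{ij}\,\frac{\chi_J}{s-z_{ij}}[\lambda_i].$$
For each $\varepsilon$, only finitely many signals can occur in the last sum, and each has rms norm zero by (4). After discarding a set of times of density zero, that sum is as small as we wish in $L^2(I_t)$, uniformly in $b$.

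The kernel of $\chi_J/G_0$ is one of finitely many fixed Schwartz functions, and $\sup|f_b|\le c\sqrt k$. Splitting $f_b$ into its parts on and off $I_t$ gives, for every $N$,
$$\Big\|\frac{\chi_J}{G_0}[f_b]\Big\|_{L^2(I_t')}\le c\|f_b\|_{L^2(I_t)}+c_N\sqrt k\,L^{-N}.$$
If $N(1-\alpha)>2$, the last term is negligible compared with the lower bound supplied by (23) and (27). Consequently, (20) holds with $\varrho=\varepsilon^{1-\delta+2\eta}$ for small $\varepsilon$.

Since $2\eta<\delta$, this value exceeds $c\sqrt k\,\varepsilon$. Lemma 3 therefore forces
$$q(\varepsilon,\sigma)\ge k-n\ge(1-\delta)^2\sum_i\operatorname{cap}(Z,\Sigma_i)\log\frac1\varepsilon-p-n.$$
As $\delta$ is arbitrary, the proof is complete. ∎

### C. Periodic Generators

*Proof of the lower bound in Theorem 1 c).* Let $l\ge0$ be the least order of a derivative of $\lambda$ that jumps. Let its jumps in one period have sizes $\Delta_1,\dots,\Delta_N$ and occur at $\tau_1,\dots,\tau_N$. Integration by parts gives the Fourier coefficients
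$$\hat\lambda_j=\frac{\sum_{m=1}^N\Delta_me^{-\iota j\theta_0\tau_m}+O(1/j)}{T_0(\iota j\theta_0)^{l+1}}.$$
The numbers $e^{-\iota\theta_0\tau_m}$ are distinct, so their Vandermonde matrix is invertible. Hence any $N$ consecutive integers contain a $j$ at which the sum has modulus at least $1/c$. We can thus choose $0<j_1<\dots<j_k\le ck$ with $|\hat\lambda_{j_m}|\ge k^{-l-1}/c$. Put $s_m=\iota j_m\theta_0$, and note that $|G_0(s_m)|\ge k^{-r}/c$.

Let $z_1,\dots,z_k\in Z$ maximise the product of their mutual distances, and let $\mathsf q=\prod_j(s-z_j)$. Then $|\mathsf q'(z_j)|$ is the maximum on $Z$ of the modulus of a monic polynomial of degree $k-1$. It is therefore at least $c_Z^{k-1}$, where $c_Z>0$ is the logarithmic capacity of $Z$ [13].

Write $\Phi=\sum_jb_j/(s-z_j)=\mathsf p/\mathsf q$. Lagrange interpolation of $\mathsf p$ at the points $s_m$ gives
$$|b_j|=\frac{|\mathsf p(z_j)|}{|\mathsf q'(z_j)|}\le c_Z^{1-k}\sum_m|\Phi(s_m)|\,|\mathsf q(s_m)|\prod_{m'\ne m}\frac{|z_j-s_{m'}|}{|s_m-s_{m'}|}.$$
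Here $|\mathsf q(s_m)|\le(ck)^k$. The product is at most $c^k$, because its numerator is at most $(ck)^{k-1}$ and its denominator is at least $\theta_0^{k-1}(m-1)!\,(k-m)!$. Hence
$$|b|\le(ck)^k\max_m|\Phi(s_m)|.$$

The signals $f_{z_j,1}$ converge to periodic signals as $t\to\infty$. By Parseval's identity, (20) holds for all large $t$ with $L=T_0$ and $\varrho=(ck)^{-k}$.

Fix $\delta\in(0,1)$ and take $k=\lfloor(1-\delta)\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$. Then $\varrho=\varepsilon^{1-\delta+o(1)}$, and Lemma 3 forces $q(\varepsilon,\sigma)\ge k-n$ for small $\varepsilon$. This completes the proof of Theorem 1. ∎

### D. Unstable Plants

Stabilising an unstable plant through a noisy measurement causes an error even when $\omega=0$. The same law governs the error in excess of this contribution.

**Corollary 1.** In Assumption 1, replace the Hurwitz property by the following: $A(\mu)$ has no imaginary eigenvalue, and $A-k_0BC$ is Hurwitz for a constant $k_0$ independent of $\mu$. Let $e^0$ be the error produced by the noise under $u=-k_0y$ and $\omega=0$. Then Theorem 1 holds for the cost $\sup_{\hat\mu}\langle\mathbb E(e-e^0)^2\rangle^{1/2}$.

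*Proof.* The substitution $u=-k_0y+\bar u$ preserves order and admissibility. The difference $e-e^0$ is the error of the plant
$$(A-k_0BC,\;B,\;C,\;P-k_0BQ,\;Q)$$
with input $\bar u$. This plant satisfies Assumption 1 and has the same zeros.

Its measurement noise is $v$ filtered by $\det(sI-A)/\det(sI-A+k_0BC)$. The modulus of this filter on $\iota\mathbb R$ is uniformly bounded above and below. By Plancherel's theorem, the error variance is within constant factors of that for white noise, up to a transient that vanishes by exponential stability. The change in $(P,Q)$ is uniformly bounded with bounded inverse.

The two costs are therefore within constant factors of each other, and such factors do not affect the asymptotics. ∎

A suitable $k_0$ exists for the compact minimum-phase families of relative degree one and known sign considered in [5].

## VI. Illustrative Example

The RLC circuit of [5, Sec. VI] has an uncertain load with $R_L\in[5,15]\,\Omega$ and $C_L\in[0.1,0.5]\,\mathrm F$. Up to a constant factor, its transfer function is
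$$\frac{R_Ls+1/C_L}{L_rs^2+(R_L+R_p)s+1/C_L},\qquad L_r=0.1,\quad R_p=5/11.$$
A pole–zero cancellation would require $R_LC_L=L_r/R_p=0.22$, which is outside the range. Assumption 1 holds, with $Z=[-2,-2/15]$.

By reflection, $\operatorname{cap}([-b,-a],\iota\mathbb R)$ is twice the capacity of Zolotarev's condenser $([-b,-a],[a,b])$. The classical formula for the latter, see [16], gives
$$\operatorname{cap}([-b,-a],\iota\mathbb R)=\frac{\mathsf K\big(\sqrt{1-a^2/b^2}\big)}{\pi\,\mathsf K(a/b)},$$
where $\mathsf K$ is the complete elliptic integral of the first kind as a function of the modulus. For $b/a=15$ the value is approximately $0.83$.

Let a bounded scalar signal enter this circuit through arbitrary $P$ and $Q$. Theorem 1 and Remark 2 give the following orders for every fixed $\sigma>0$.

| Signal | Least order as $\varepsilon\to0$ |
|---|---|
| Finite sum of sinusoids | bounded |
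| Periodic square or triangular wave | $\sim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ |
| Random PWM, or $\sqcap(t)\sqcap(\sqrt2\,t)$ | $\sim\operatorname{cap}(Z,\iota\mathbb R)\log(1/\varepsilon)\approx0.83\log(1/\varepsilon)$ |

In the last case, each further decimal digit of accuracy costs asymptotically about $1.9$ states, and no regulator of the form (8) does better.

## VII. Conclusion

For bounded regular generators and noisy measurements, the least order of a robust linear regulator is determined, to first order, by the capacities of the condensers formed by the uncertain zeros and the signal spectra. Scalar periodic non-smooth signals have capacity zero and obey a separate sharp law.

The results concern mean-square accuracy and the number of states. They do not limit the length of the transient or the effort of computing the coefficients, and the construction uses slow adaptation. The lower bounds do not apply to nonlinear regulators. Diverging generators, and families whose zeros reach the imaginary axis, are not covered.

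## References

[1] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[2] E. J. Davison, "The robust control of a servomechanism problem for linear time-invariant multivariable systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

[3] Z. Zhang and A. Serrani, "Adaptive robust output regulation of uncertain linear periodic systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] L. Marconi and A. R. Teel, "Internal model principle for linear systems with periodic state jumps," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[5] Z. Niu, D. Astolfi, and G. Scarciotti, "Output regulation of linear systems with non-periodic non-smooth exogenous signals," arXiv:2505.21209, 2025.

[6] Z. Niu, D. Astolfi, and G. Scarciotti, "On the solvability of quasi-regulator equations in non-smooth output regulation," arXiv:2605.28665, 2026.

[7] J. Zha and Z. Zhang, "Robust output regulation of uncertain linear time-varying systems," arXiv:2601.17464, 2026.

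[8] J. Zha and Z. Zhang, "Adaptive robust output regulation of uncertain linear time-varying systems," arXiv:2611.15500, 2026.

[9] L. Paunonen, "Robust output regulation for continuous-time periodic systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[10] D. Astolfi, L. Praly, and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," arXiv:2109.06504, 2021.

[11] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," arXiv:2010.08794, 2020.

[12] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sb.*, vol. 7, 1969.

[13] E. B. Saff and V. Totik, *Logarithmic Potentials with External Fields*. Springer, 1997.

[14] H. Widom, "Rational approximation and $n$-dimensional diameter," *J. Approx. Theory*, vol. 5, 1972.

[15] T. Bagby, "On interpolation by rational functions," *Duke Math. J.*, vol. 36, 1969.

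[16] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[17] G. Zames, "On the metric complexity of causal linear systems: $\varepsilon$-entropy and $\varepsilon$-dimension for continuous time," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[18] B. Widrow and S. D. Stearns, *Adaptive Signal Processing*. Prentice-Hall, 1985.

[19] Y. Ye and D. Wang, "Zero phase learning control using reversed time input runs," *J. Dyn. Syst. Meas. Control*, vol. 127, 2005.

[20] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[21] H. Stahl and V. Totik, *General Orthogonal Polynomials*. Cambridge Univ. Press, 1992.

## Appendix

### A. Proof of Proposition 1

Both generators are piecewise constant with a bounded number of jumps per unit time, so Assumption 2 holds.

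a) Extend the duty cycles to a two-sided independent sequence and define
$$R(\tau)=\int_0^1\mathbb E\,\lambda(s+\tau)\lambda(s)^\top ds.$$
Split $\lambda$ into its periodic mean and a sum of independent centred pulses. The mean contributes atoms on $2\pi\mathbb Z$ to the spectral measure of $R$. The pulses contribute the density
$$\frac{1-|\mathbb E\,e^{\iota\theta\vartheta_{10}}|^2}{2\pi\theta^2}\,I_p.$$
The numerator is analytic and not identically zero, so this density is positive almost everywhere. This gives ii), iii) and $S_i=\mathbb R$.

For i), split the integral $LR_{t,L}(\tau)$ at the integers. Each piece is bounded and depends on the duty cycles of at most three cells, and each cell affects at most three pieces. The variance is therefore $O(L)$ and the mean is $LR(\tau)+O(1)$, uniformly in $t$ and $\tau$.

By the ergodic theorem, (5) holds with $\beta=1/2$, almost surely, for all rational $\tau$ and $L$. It extends to all $\tau$ and $L\ge1$ because $R_{t,L}(\tau)$ is uniformly Lipschitz in these two variables. Averaging $R_{t,L}$ over $t$ and letting $L\to\infty$ shows that $R$ is the autocorrelation of the sample path.

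b) For $s,s+\tau\ge0$ we have $\lambda(s+\tau)\lambda(s)=f_1(s)f_2(\sqrt2s)$, where $f_1,f_2$ are $2\pi$-periodic, take the values $\pm1$, and have at most four jumps per period. Their Fourier coefficients are $O(1/(1+|j|))$, uniformly in $\tau$. The non-constant modes contribute to $R_{t,L}(\tau)$ at most
$$cL^{-1/2}\sum_{(j,l)\ne(0,0)}\frac1{(1+|j|)(1+|l|)\,|j+l\sqrt2|^{1/2}}.$$
Since $|j+l\sqrt2|\ge1/(c(1+|l|))$, the terms with a given $l$ sum to $O\big((1+|l|)^{-3/2}\log(2+|l|)\big)$. The series converges, which proves i).

The constant mode is the product of the autocorrelations of the two square waves. Thus $\rho$ has mass $16/(\pi^4j^2l^2)$ at $j+l\sqrt2$ for odd $j$ and $l$. Because $\sqrt2$ has bounded partial quotients, its first $N$ multiples are $c/N$-dense modulo one. Every short subinterval $J'$ of a fixed compact interval therefore contains one of these atoms with $|j|,|l|\le c/|J'|$. Hence $\rho(J')\ge|J'|^4/c$, which gives ii), iii) and $S_1=\mathbb R$. ∎

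### B. Proof of Lemma 2

Let $g$ be the impulse response of $G_\mu$, extended by zero to negative times. Uniformly in $\mu$, we have $|g(t)|\le ce^{-\gamma t}$ for some $\gamma>0$ and all $t\ge0$. Take $\Delta\le1\le\ell$ and let $T_b$ be a multiple of $\Delta$. Fix a block $I$ of length $T_b$, and let $\mathcal N$ be the set of indices $j$ with $[t_j,t_{j+1})\subset I$. Define
$$X_j=\int_{t_j}^{t_j+\ell}\phi(2t_j-t)w(t)\,dt,$$
$$Y_{jj'}=\int_{t_j}^{t_j+\ell}\phi(2t_j-t)\int_{t_{j'}}^{t_{j'+1}}g(t-s)w(s)\,ds\,dt.$$
For fixed $\ell$ and $\Delta$, the $X_j$ are bounded and $Y_{jj'}=O(e^{-\gamma|t_j-t_{j'}|})$. Hence, for any signs,
$$\int_I\big(a^{-1}hw+h\,\mathcal Bw\big)dt=\sum_{j\in\mathcal N}Y_{jj}+\Xi+O(1),$$
where
$$\Xi=a^{-1}\sum_{j\in\mathcal N}\varsigma_jX_j+\sum_{\substack{j,j'\in\mathcal N\\ j\ne j'}}\varsigma_j\varsigma_{j'}Y_{jj'}.$$
The $O(1)$ term comes from the ends of the block. Its bound depends on $a,\ell,\Delta$, but not on $T_b$, the block, the signs or $\hat\mu$.

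The diagonal terms produce the gradient. For $s\in[t_j,t_{j+1})$, since $\phi$ is bounded and Lipschitz,
$$\int_{t_j}^{t_j+\ell}\phi(2t_j-t)g(t-s)\,dt=\int_0^{t_j+\ell-s}\phi\big(s-\tau+2(t_j-s)\big)g(\tau)\,d\tau=\psi(s)+O(\Delta+e^{-\gamma\ell}).$$
We can therefore fix $\ell$ and $\Delta$, independently of $a$ and $T_b$, so that
$$\Big\|\sum_{j\in\mathcal N}Y_{jj}-\int_I\psi w\,dt\Big\|\le\varepsilon_1T_b/3.$$

It remains to choose the signs in the block so that $\|\Xi\|\le\varepsilon_1T_b/3$ for all $\hat\mu$. Let them be independent and uniformly distributed. The monomials $\varsigma_j$ and $\varsigma_j\varsigma_{j'}$, $j<j'$, are orthonormal, so $\mathbb E\|\Xi\|^2=O(T_b)$.

The map $\hat\mu\mapsto(g,w)\in L^1\times L^\infty$ is continuous on a compact set. Hence $\Xi/T_b$ is equicontinuous in $\hat\mu$, uniformly in $T_b$, the block and the signs. It is thus enough to have $\|\Xi\|\le\varepsilon_1T_b/6$ at the points of a finite net that does not depend on $T_b$ or on the block. By Chebyshev's inequality, this fails with probability $O(1/T_b)$.

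Choose $T_b$ so large that this probability is less than one and the end contribution is at most $\varepsilon_1T_b/3$. Selecting suitable signs separately in each block gives (15). ∎
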